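# The Price of a Tight Error Bound: Beating the Test Set for Every Learner under Curved Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples a learner must give up to obtain a tight bound on its true error, assuming only IID data. Take any learning algorithm that uses $n$ examples, and allow $m$ more. A test set gives a bound that exceeds the algorithm's error by about $\sqrt{L/m}$, where $L=\ln(1/\delta)$. We show:

1. For bounded curved losses, such as squared loss, there is a weighted average of the algorithm's outputs with a valid bound whose expected excess is $O(L/m+\sqrt{L/n})$. Thus about $\sqrt{nL}$ extra examples do the work of a test set of size $n$.
2. For 0/1 loss, no procedure using only the labeled sample improves on the test set rate in the worst case, whatever classifier it outputs.
3. For a family of losses joining these two cases, and for $L\le m\le n$, the upper and lower bounds match up to absolute constants.

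The construction in 1 is explicit and uses the algorithm as a black box, but it is not computationally efficient.

## 1. Introduction

How much accuracy must we give up in order to know how accurate we are? An example placed in a test set is unavailable for training, and a bound with slack $\epsilon$ takes about $1/\epsilon^2$ such examples. Kääriäinen and Langford (2005) compared several ways of avoiding this cost, including cross-validation, bagging, progressive validation and PAC-Bayesian bounds. In their experiments, none gave both the best predictor and the best bound. They concluded that prediction and confidence trade off against each other.

An experiment cannot tell whether this trade-off belongs to the methods tried or to the problem itself. We show that the answer depends on the curvature of the loss.

Several lines of work come close to this question. Blum et al. (1999) show that cross-validation and progressive validation retain the guarantees of a test set the size of one fold, or of the validation segment. Sharper bounds hold for stable algorithms (Devroye & Wagner, 1979; Kale et al., 2011; Bousquet et al., 2020), but stability is an additional assumption. Averaging over subsamples stabilizes any algorithm (Soloff et al., 2024). With $m$ examples left out, however, the guaranteed mean square stability is of order $1/m$, which leads back to slack $1/\sqrt m$. Self-certified learners based on PAC-Bayes or compression (Pérez-Ortiz et al., 2021; Paccagnan et al., 2023) train on all the data, but their bounds need not be near the error of a given algorithm.

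On the negative side, Gastpar et al. (2024) exhibit learners whose error cannot be estimated from their training sets. Luo and Barber (2024) show that sample splitting is nearly optimal among black-box tests of an algorithm's expected error. Nachum et al. (2026) give lower bounds for cross-validation. These results concern the evaluation of a given algorithm. We allow the output to change, and ask only that the *bound* on the new output compete with the *true error* of the old one.

Our upper bound combines three steps:

1. A *tilted bound*, valid for every learner, in which the training examples also serve as evidence.
2. A proof that whenever this bound is loose, the predictors computed along the way can be averaged into a better learner.
3. A random choice among successively better learners, under which the improvements pay for the looseness.

Throughout, examples are drawn independently from a distribution $D$ on a space $Z$. Predictors form a convex set, and the loss $\ell(c,z)\in[0,1]$ is convex in the predictor $c$. All maps are assumed measurable. We write $Df=E_{z\sim D}f(z)$ and $e(c)=D\ell(c,\cdot)$. The expected error of a learner $A$ is $R(A)=E\,e(A(S))$. We fix $\delta\le 1/e$ and put $L=\ln(1/\delta)$.

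Section 2 gives the baseline and Section 3 states the main theorem. Sections 4 and 5 prove it, and Section 6 proves the lower bounds.

## 2. Test Set Bound

**Definition 1** *A certified learner outputs a predictor $c$ and a number $U$ such that, for all $D$,*
$$\Pr\big(e(c)>U\big)\le\delta .$$
*Its certified error is $\bar R=E\max\{U,e(c)\}$. The probability and expectation include any internal randomness.*

A small certified error means that both the predictor and its bound are good. Taking the maximum also prevents a procedure from gaining credit by reporting $U=0$ with probability $\delta$.

**Lemma 1** *(Test Set Bound) For every learner $A$ on $n$ examples, there is a certified learner on $n+m$ examples with $\bar R\le R(A)+2\sqrt{L/m}$ for all $D$.*

**Proof.** Run $A$, and report its mean loss on the other $m$ examples plus $\sqrt{L/(2m)}$. Hoeffding's inequality gives validity. The mean loss has standard deviation at most $1/(2\sqrt m)$. □

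## 3. Curved Losses

**Definition 2** *For $\kappa\ge1$, the loss is $\kappa$-curved if, for all $c,c',z$,*
$$\ell\Big(\frac{c+c'}2,z\Big)\le\frac{\ell(c,z)+\ell(c',z)}2-\frac{\big(\ell(c,z)-\ell(c',z)\big)^2}{\kappa}.\tag{1}$$

Squared loss with predictions and labels in $[0,1]$ is 16-curved. More generally, suppose that $e^{-\eta\ell}$ is concave in $c$ for some $0<\eta\le1$. Then the loss is $(16/\eta)$-curved, because $\ln\cosh x\ge x^2/4$ for $|x|\le1$. After rescaling, this covers log loss with probabilities bounded away from zero.

**Theorem 1** *(Beating the Test Set) There is an absolute constant $C$ with the following property. For every $\kappa$-curved loss, all $n,m\ge1$, and every learner $A$ on $n$ examples, there is a certified learner on $n+m$ examples such that, for all $D$,*
$$\bar R\le R(A)+C\left(\frac{\kappa L}{m}+\sqrt{\frac Ln}\right).$$
*It calls $A$ only on $n$-tuples taken from the sample, and its predictor is a convex combination of the results.*

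The rate $\sqrt{L/n}$ is what Hoeffding's inequality gives for a predictor fixed before seeing any data. Theorem 1 reaches it with $m=\kappa\sqrt{nL}$. Setting aside so few examples usually costs no more than the slack itself.

**Corollary 1** *Let the loss be $\kappa$-curved, let $A_N$ be any learner on $N$ examples for each $N$, and let $N_0\ge16L$. There are certified learners on $N$ examples, with certified errors $\bar R_N$, such that for all $D$,*
$$\frac1{N_0}\sum_{N=N_0+1}^{2N_0}\big(\bar R_N-R(A_N)\big)\le C'\kappa\sqrt{\frac L{N_0}},$$
*where $C'$ is an absolute constant.*

**Proof.** Apply Theorem 1 to $A_{N-m}$ with $m=\lceil\sqrt{N_0L}\rceil\le N_0/2$. The sum of the differences $R(A_{N-m})-R(A_N)$ telescopes to at most $m$. □

The same calculation with Lemma 1 and the best $m$ gives only $(L/N_0)^{1/3}$.

## 4. The Tilted Bound

The idea is to add to the training set a few examples selected with a slight preference for high loss. Their likelihood contains a normalizing factor that depends on the true error. We then bet on which examples were selected, with the constraint that the bet has average value at most one over rearrangements of the sample. The training examples serve as the reference population for this bet.

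Permutation arguments and betting factors are standard sources of valid bounds (Vovk et al., 2005; Waudby-Smith & Ramdas, 2024). The possibility of hiding a few biased examples in a large sample also underlies sample amplification (Axelrod et al., 2020).

### 4.1. Construction and Validity

Let $F$ be a deterministic learner on $t$ examples that ignores their order. Fix an integer $K\ge1$, and put $\beta=1/(8\kappa)$.

1. Draw $S\sim D^t$. Let $c=F(S)$ and $r=e(c)$.
2. Draw *plain* examples $a_0,\dots,a_K$ from $D$.
3. Draw candidates from $D$, accepting $z$ with probability $(1+\beta\ell(c,z))/(1+\beta)$. Call the first $K$ accepted candidates the *tilted* examples $b_1,\dots,b_K$.
4. Let $\Omega_k=(S,a_0,b_1,a_1,\dots,b_k,a_k)$ for $0\le k\le K$.

Given $S$, the tilted examples are independent. Their density with respect to $D$ is
$$\psi(z)=\phi\,\big(1+\beta\ell(c,z)\big),\qquad\text{where }\phi=\frac1{1+\beta r}.$$
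For now the supply of candidates is unlimited. Section 5 limits it.

We define positive functions $g_k$ on sequences of length $t+1+2k$, starting from $g_0=1$. For such a sequence $\omega$, let $c_\omega$ be the output of $F$ on its first $t$ entries. Given $g_k$, set
$$h_k(\omega)=\frac{\sum_\pi g_k(\pi\omega)\,c_{\pi\omega}}{\sum_\pi g_k(\pi\omega)},$$
where $\pi$ runs over all permutations. The predictor $h_k(\omega)$ does not depend on the order of $\omega$.

For $\zeta=(\omega,b)$, let $\zeta^{-i}$ omit entry $i$. The leave-one-out error of $h_k$ is
$$\Lambda_k(\zeta)=\frac1{|\zeta|}\sum_i\ell\big(h_k(\zeta^{-i}),\zeta_i\big).$$
Writing $h=h_k(\omega)$, we set
$$g_{k+1}(\omega,b,a)=g_k(\omega)\,\Big(1+4\beta\big(\ell(h,a)-\ell(c_\omega,a)\big)\Big)\,\frac{1+\beta\ell(h,b)}{1+\beta\Lambda_k(\omega,b)}.\tag{2}$$
The middle factor is a multiplicative update in the style of Cesa-Bianchi et al. (2007), with the orderings as experts. Finally, define $U$ by
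$$(1+\beta U)^K=\frac{\prod_{j=1}^K\big(1+\beta\ell(c,b_j)\big)}{\delta\,g_K(\Omega_K)},\qquad 1+\beta U>0.\tag{3}$$
All of this is computed from the sample.

**Lemma 2** *(Tilted Bound) Let $W=g_K(\Omega_K)/\prod_j\psi(b_j)$. For all $D$, we have $EW\le1$ and $\Pr(r>U)\le\delta$.*

**Proof.** We first show by induction that the average of $g_k$ over the permutations of any sequence is at most 1.

In (2), fix $b$ and $a$ and average over permutations of $\omega$. Neither $h$ nor the last factor changes. By convexity, $\ell(h,a)$ is at most the $g_k$-weighted mean of $\ell(c_{\pi\omega},a)$. The product of the first two factors therefore has average at most 1. Next average over the choice of $b$ among the entries of $(\omega,b)$. The last factor has average exactly 1, by the definition of $\Lambda_k$. Averaging over the choice of $a$ completes the induction.

The law of $\Omega_K$ has density $\prod_j\psi(b_j)$ with respect to an IID sample. Hence $EW$ is the mean of $g_K$ on an IID sample, which is at most 1 by exchangeability. By (3),
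$$\Big(\frac{1+\beta U}{1+\beta r}\Big)^K=\frac1{\delta W}.\tag{4}$$
So $r>U$ exactly when $W>1/\delta$, and Markov's inequality finishes the proof. □

### 4.2. Tightness

Two quantities control the slack. The first is the instability of $F$. Let $\tilde c$ be the output of $F$ after one example in $S$ is replaced by a fresh one, and put
$$\sigma^2=E\,D\big(\ell(c,\cdot)-\ell(\tilde c,\cdot)\big)^2 .$$
The second is the improvement available from the auxiliary predictors:
$$v_k=\Big(r-e\Big(\frac{c+h_k(\Omega_k)}2\Big)\Big)_+,\qquad V=\frac1K\sum_{k=0}^{K-1}Ev_k .$$

**Lemma 3** *For a $\kappa$-curved loss and all $D$,*
$$E\max\{\min(U,1),r\}\le R(F)+20V+\frac{K\sigma^2}\kappa+\frac{48\kappa L}K+\frac K{4\kappa t}.$$

**Proof.** For $r\le u\le1$ we have $\ln\frac{1+\beta u}{1+\beta r}\ge\beta(u-r)/2$. Using (4) and $E(\ln W)_+\le EW\le1$, we get
$$E\big(\min(U,1)-r\big)_+\le\frac2{\beta K}\big(L+1-E\ln W\big).\tag{5}$$

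We bound $-E\ln W$ one step at a time. Fix $k<K$, and abbreviate
$$h=h_k(\Omega_k),\quad b=b_{k+1},\quad a=a_{k+1},\quad\zeta=(\Omega_k,b),\quad v=v_k,\quad\Delta=\ell(h,\cdot)-\ell(c,\cdot).$$
By (2), step $k$ contributes $I_1+I_2+I_3$ to $-E\ln W$, where
$$I_1=-E\ln\big(1+4\beta\Delta(a)\big),\qquad I_2=E\ln\frac{1+\beta\ell(c,b)}{1+\beta\ell(h,b)},\qquad I_3=E\ln\frac{1+\beta\Lambda_k(\zeta)}{1+\beta r}.$$

Put $w=D\Delta+2v$. Integrating (1) gives $v\ge-D\Delta/2+D\Delta^2/\kappa$. Therefore, for every $\Omega_k$,
$$w\ge0,\qquad D\Delta=w-2v,\qquad\beta\,D\Delta^2\le w/16.\tag{6}$$

**The first term.** Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, (6) gives
$$I_1\le E\big[-4\beta D\Delta+16\beta^2D\Delta^2\big]\le\beta\,E[8v-3w].$$

**The second term.** Use $\ln x\le x-1$ and the density $\psi$ of $b$:
$$I_2\le\beta\,E\Big[\phi\,D\Big(-\Delta+\frac{\beta\Delta^2}{1+\beta\ell(h,\cdot)}\Big)\Big]\le\beta\,E[2v+w/16].$$

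**The third term.** The same inequality shows that $I_3$ is at most $\beta$ times the average over $i$ of
$$T_i=E\Big[\phi\,\big(\ell(h_k(\zeta^{-i}),\zeta_i)-r\big)\Big].$$
Both $F$ and $h_k$ ignore order. Thus $T_i$ depends only on whether entry $i$ is tilted, plain, or in $S$.

*Tilted entries.* Take the entry $b$. Since $\psi\le1+\beta$,
$$T_i\le E[\phi(D\Delta+\beta)]\le Ew+\beta .$$
Such entries make up a fraction at most $K/t$ of $\zeta$.

*Plain entries.* Take the entry $a_k$, and let
$$X^\circ=\phi\,\big(\ell(h_k(\zeta^{-i}),a_k)-\ell(c,a_k)\big).$$
Then $T_i=EX^\circ$, because $a_k$ is independent of $S$. Up to order, $\zeta^{-i}$ is $\Omega_k$ with $a_k$ replaced by $b$. This replacement multiplies the law of $\Omega_k$ by $\psi(a_k)$, and the omitted example is an independent draw from $D$. Hence
$$E\big[X^\circ+\beta(X^\circ)^2\big]=E\Big[\psi(a_k)\big(\phi D\Delta+\beta\phi^2D\Delta^2\big)\Big]\le\frac98\cdot\frac{17}{16}\,Ew\le2Ew.\tag{7}$$
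In particular, $T_i\le2Ew$.

*Training entries.* Take the last entry $z$ of $S$. We exchange its role with that of $a_k$, as in classical leave-one-out arguments (Devroye & Wagner, 1979). Let $\tilde c$ be the output of $F$ with $z$ replaced by $a_k$. Define $\tilde r,\tilde\phi,\tilde\psi$ from $\tilde c$, and put
$$X=\tilde\phi\,\big(\ell(h_k(\zeta^{-i}),z)-\ell(\tilde c,z)\big).$$
For $x\in[0,1]$, the map $u\mapsto(x-u)/(1+\beta u)$ is 2-Lipschitz on $[0,1]$. Also $E|r-\tilde r|\le\sigma$, and $z$ is independent of $\tilde c$. It follows that $T_i\le EX+2\sigma$.

Let $P$ be the law of $\zeta$. Let $\tilde P$ be its law when the tilted examples have density $\tilde\psi$ instead of $\psi$. Exchanging $z$ and $a_k$ shows that $X$ under $\tilde P$ has the law of $X^\circ$ under $P$.

To compare the two laws, write $f=\ell(c,\cdot)-\ell(\tilde c,\cdot)$. Then $\psi-\tilde\psi=\beta\phi\,(f-\tilde\psi\,Df)$, so
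$$D\frac{(\psi-\tilde\psi)^2}{\tilde\psi}=\beta^2\phi^2\Big(D\frac{f^2}{\tilde\psi}-(Df)^2\Big)\le2\beta^2Df^2 .$$
Relative entropy is at most the $\chi^2$ divergence, and there are at most $K$ tilted examples. Thus $\mathrm{KL}(P\|\tilde P)\le2K\beta^2\sigma^2$. The variational inequality for relative entropy, the bound $e^x\le1+x+x^2$ for $|x|\le1$, and (7) give
$$\beta\,EX\le\mathrm{KL}(P\|\tilde P)+\ln E_{\tilde P}\,e^{\beta X}\le2K\beta^2\sigma^2+2\beta\,Ew .$$
Since $2\sigma\le\beta K\sigma^2+1/(\beta K)$, we obtain
$$T_i\le2Ew+3\beta K\sigma^2+\frac1{\beta K}.$$

**Adding the terms.** The total coefficient of $\beta\,Ew$ is $-3+1/16+2<0$. Therefore
$$I_1+I_2+I_3\le\beta\Big(10\,Ev_k+3\beta K\sigma^2+\frac1{\beta K}+\frac{\beta K}t\Big).$$
Sum over $k$, substitute into (5), and use $\beta=1/(8\kappa)$ and $L+2\le3L$. □

## 5. From a Loose Bound to a Better Learner

Neither $V$ nor $\sigma^2$ need be small. We show that a large value of either lets us reduce the error. For $V$ we use a midpoint test, in the spirit of the star algorithm of Audibert (2007).

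**Lemma 4** *Let the loss be $\kappa$-curved, and fix predictors $c,\bar c$. Output $(c+\bar c)/2$ if $\bar c$ has smaller total loss than $c$ on $K$ fresh examples, and output $c$ otherwise. The expected error is at most*
$$e(c)-\tfrac12\big(e(c)-e(\bar c)\big)_++\frac\kappa{4K}.$$

**Proof.** Let $\theta$ and $s$ be the mean and second moment of $\ell(\bar c,\cdot)-\ell(c,\cdot)$. By (1), switching to the midpoint changes the error by at most $\theta/2-s/\kappa$.

Suppose $\theta\ge0$. Switching can hurt only if $s<\kappa\theta/2$. In that case, Chebyshev's inequality bounds the switching probability by $s/(K\theta^2)\le\kappa/(2K\theta)$. The expected increase is at most $\kappa/(4K)$.

Suppose $\theta=-v<0$. By Cantelli's inequality, we switch with probability at least $Kv^2/(Kv^2+s)$. The expected decrease is at least
$$\frac{Kv^2\,(v/2+s/\kappa)}{Kv^2+s}\ge\min\Big\{\frac v2,\frac{Kv^2}\kappa\Big\}\ge\frac v2-\frac\kappa{16K}.\qquad\square$$

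For $\sigma^2$ we average over subsamples (Breiman, 1996; Bühlmann & Yu, 2002). The next lemma combines the two improvements.

**Lemma 5** *(Certify or Improve) Let the loss be $\kappa$-curved, let $F$ be a deterministic learner on $s$ examples, and let $K\ge1$ be an integer. There are a certified learner and a deterministic learner $F'$, each on $s+5K$ examples, such that for all $D$,*
$$\bar R\le R(F)+80\big(R(F)-R(F')\big)+\frac{130\kappa L}K+\frac K{4\kappa s}.$$

**Proof.** For $t\ge s$, let $F_t$ average the outputs of $F$ over all ordered $s$-tuples of distinct positions in a sample of size $t$. This learner ignores order, and $R(F_t)\le R(F)$ by convexity. Let $\sigma_t^2$ be its instability.

The predictor $F_{t+1}(S)$ is the average, over $i\ne j$, of the midpoints of $F_t(S^{-i})$ and $F_t(S^{-j})$. Hence (1) gives $R(F_{t+1})\le R(F_t)-\sigma_t^2/\kappa$. With $G=R(F)-R(F_{s+K})\ge0$, we have
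$$\sum_{t=s}^{s+K-1}\frac{\sigma_t^2}\kappa\le G.\tag{8}$$

*The certified learner.* Choose $t$ uniformly from $\{s,\dots,s+K-1\}$. Run Section 4.1 with $F_t$, and output $(c,\min(U,1))$. Allow only $2K$ candidates, and report the bound 1 if fewer than $K$ are accepted.

Each candidate is accepted with probability at least $8/9$. By Hoeffding's inequality, a shortage has probability at most $e^{-0.6K}\le1/K$. Reporting 1 cannot violate the bound, so Lemma 2 gives validity. Let $V$ now include the average over $t$. Lemma 3 and (8) give
$$\bar R\le R(F)+20V+G+\frac{49\kappa L}K+\frac K{4\kappa s}.\tag{9}$$

*The improved learner.* Run the same sampling procedure, and choose $k$ uniformly from $\{0,\dots,K-1\}$. Apply Lemma 4 to $c$ and $\bar c=(c+h_k(\Omega_k))/2$, using $K$ further examples. In case of a shortage, output $c$. This uses at most $s+5K$ examples, and its expected error is at most $R(F)-V/2+2\kappa/K$.

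Given the sample, the internal choices have finitely many outcomes. Average the output over them, which cannot increase the error. Let $F'$ be the midpoint of this average and the output of $F_{s+K}$. Then
$$R(F')\le R(F)-\frac G2-\frac V4+\frac\kappa K .$$
Thus $20V+G\le80\big(R(F)-R(F')+\kappa/K\big)$. Substituting into (9) proves the lemma. □

We do not know at which stage the bound will be tight. A geometric choice of stage removes the need to know.

**Proof of Theorem 1.** If $A$ is randomized, draw its seed once and condition on it. If $m<1000$, the bound $U=1$ suffices for large enough $C$. Otherwise, set
$$K=\min\{m/1000,\ \kappa\sqrt{nL}\}\ge1,\qquad\theta=80/81 .$$
Let $J$ be the first integer with $K\theta^{J/2}<1$, and put $K_j=\lfloor K\theta^{j/2}\rfloor$ for $0\le j<J$.

Start from $F^{(0)}=A$. At stage $j$, apply Lemma 5 to $F^{(j)}$ with parameter $K_j$. This gives a certified learner with certified error $\bar R_j$, and the next learner $F^{(j+1)}$. Since $\sum_j\theta^{j/2}\le162$, all stages fit within $n+810K\le n+m$ examples.

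Put $d_j=R(A)-R(F^{(j)})$. Lemma 5 gives
$$\bar R_j-R(A)\le80\,d_{j+1}-81\,d_j+\frac{260\kappa L}{K\theta^{j/2}}+\frac K{4\kappa n}.$$
The final procedure runs the certified learner of stage $j$ with probability $\theta^j/81$. With the remaining probability $\theta^J$, it outputs the predictor of $A$ and the bound 1. This choice is independent of the data, so validity is preserved.

The terms in $d_j$ telescope:
$$\sum_{j<J}\frac{\theta^j}{81}\big(80\,d_{j+1}-81\,d_j\big)=\theta^Jd_J\le\theta^J\le K^{-2}.$$
Therefore
$$\bar R-R(A)\le\frac2{K^2}+\frac{520\kappa L}K+\frac K{4\kappa n},$$
and the choice of $K$ gives the claimed rate. Every predictor in the construction is a convex combination of outputs of $A$ on $n$-tuples from the sample. □

## 6. The Price of Confidence

To isolate the role of curvature, consider labels $y\in\{-1,1\}$ and predictors $c:X\to[-1,1]$. For $2\le p\le\infty$, let $1/p+1/q=1$ and
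$$\ell_p\big(c,(x,y)\big)=\frac12\Big(\frac{|c(x)|^p}p-c(x)y+\frac1q\Big),$$
where the first term is zero for $p=\infty$. Then $\ell_2=(c(x)-y)^2/4$ is squared loss. Also, $\ell_\infty=(1-c(x)y)/2$ is the 0/1 error of a randomized classifier with mean prediction $c(x)$.

Define the *price of confidence* by
$$\mathcal P_p(n,m,\delta)=\sup_{X,A}\ \inf\ \sup_D\ \big(\bar R-R(A)\big).$$
Here $A$ uses $n$ examples, and the infimum is over all certified learners on $n+m$ examples. These may know $A$ completely, use unlimited computation, and output any predictor. They receive no unlabeled data.

**Theorem 2** *For $2\le p\le\infty$, $\delta\le1/e$ and $L\le m\le n$,*
$$\mathcal P_p(n,m,\delta)=\Theta\left(\Big(\frac Lm\Big)^{q/2}+\sqrt{\frac Ln}\right),$$
*with absolute constants. The lower bounds use finite spaces $X$.*

Table 1. Extra examples needed in the worst case for excess certified error $\epsilon$, when $\epsilon$ is small and $n$ is at least a large constant times $L/\epsilon^2$.

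| Loss | Test set | Best possible |
|---|---|---|
| Squared | $L/\epsilon^2$ | $\Theta(L/\epsilon)$ |
| $\ell_p$ | $L/\epsilon^2$ | $\Theta(L/\epsilon^{2-2/p})$ |
| 0/1 | $L/\epsilon^2$ | $\Theta(L/\epsilon^2)$ |

The rest of this section proves Theorem 2. Write $N=n+m$.

### 6.1. The Upper Bound

For $p=\infty$, use Lemma 1. Otherwise put $\tau=(L/m)^{1/(2p-2)}\le1$. On $|u|\le\tau$, replace $|u|^p/p$ by
$$\frac{\tau^p}p+\frac{\tau^{p-2}}2\,(u^2-\tau^2),$$
and then add $\tau^p/4$ to the loss everywhere. The resulting loss $\tilde\ell$ satisfies $\ell_p\le\tilde\ell\le\ell_p+\tau^p/4$.

As a function of the prediction, $\tilde\ell$ is 1-Lipschitz and $(\tau^{p-2}/2)$-strongly convex. Hence $\tilde\ell/2$ takes values in $[0,1]$ and is $8\tau^{2-p}$-curved. Apply Theorem 1 to it and double the reported bound. The excess is
$$O\big(\tau^p+\tau^{2-p}L/m+\sqrt{L/n}\big),$$
and the first two terms both equal $(L/m)^{q/2}$.

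### 6.2. The Sampling Term

Both lower bounds use one observation. Suppose that every predictor has error at least $r_0$ under $D_0$. For any certified learner, the event $\mathcal E=\{U<r_0\}$ then has probability at most $\delta$ under $D_0^N$. If another sample law $P_1$ has likelihood ratio $\mathcal L$ with respect to $D_0^N$, the Cauchy–Schwarz inequality gives
$$P_1(\mathcal E)\le\sqrt{\delta\,E_0\mathcal L^2}.\tag{10}$$

Let $X$ be a single point, and put $\alpha=\frac14\sqrt{L/N}$. Let the label have mean $1/2$ under $D_1$ and mean $1/2-\alpha$ under $D_0$. The least error at mean $\mu$ is $(1-|\mu|^q)/(2q)$. It is therefore larger under $D_0$ by at least $\alpha/8$.

Also $E_0\mathcal L^2\le(1+4\alpha^2/3)^N\le e^{L/12}$, so (10) gives $P_1(\mathcal E)\le2/3$. Let $A$ always output the best predictor for $D_1$. Under $D_1$, every certified learner has
$$\bar R-R(A)\ge\alpha/24=\Omega\big(\sqrt{L/n}\big).$$

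### 6.3. The Main Term

We construct a problem on which $n$ examples give a small advantage in prediction, while $n+m$ examples still cannot rule out that the labels are pure noise.

**The distributions.** Fix an integer $G\ge4m$ and a real $W\ge1$. Put
$$\rho=1/G,\qquad M=\lceil W(1-\rho)^{-n}\rceil,\qquad X=\{-1,0,1\}^{G\times M}.$$
Under $D_0$, the label is uniform. The entries of $x$ are independent of each other and of the label, and equal each of $\pm1$ with probability $\rho$. Every predictor then has error at least $r_0=1/(2q)$.

For $j\in\{1,\dots,M\}^G$, let $D_j$ be $D_0$ conditioned on $x_{g,j_g}\ne-y$ for all $g$. Let $P_1$ be the law obtained by choosing $j$ uniformly and sampling from $D_j$.

Say that $(g,i)$ *survives* a sample if $x_{g,i}\ne-y$ in every example. Let $\nu_g$ be the number of survivors in row $g$. After $t$ examples from $P_1$, these counts are independent, with
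$$\nu_g\sim1+\mathrm{Bin}\big(M-1,(1-\rho)^t\big).$$
Given the sample, the $j_g$ are independent and uniform on the survivors in their rows.

Put $\pi=(1-\rho)^N$, so that $M\pi\ge W(1-m/G)\ge3W/4$. The likelihood ratio of $N$ examples is $\mathcal L=\prod_g\nu_g/(M\pi)$. Under $D_0$, the counts are independent $\mathrm{Bin}(M,\pi)$ variables. Hence
$$E_0\mathcal L^2\le\Big(1+\frac1{M\pi}\Big)^G\le\exp\Big(\frac{4G}{3W}\Big).\tag{11}$$

**The available advantage.** For a fresh example under $P_1$, let $\mu=E[y\mid x,S]$. Given $S$, the least expected error is $r_0-\Phi$, where
$$\Phi=\frac1{2q}\,E\big[|\mu|^q\mid S\big].$$
By symmetry, $\Phi$ depends only on the vector of counts $\nu$.

**Lemma 6** *The function $\Phi$ is nonincreasing in each count, and*
$$\frac1{1600}\Big(\frac1G\sum_g\nu_g\Big)^{-q/2}\le\Phi(\nu)\le2\Big(\frac1G\sum_g\frac1{\nu_g}\Big)^{q/2}.$$

**Proof.** Condition on $S$. Revealing a uniformly chosen survivor other than $j_g$ reduces the effective count in row $g$ by one. It cannot increase the least error, which proves monotonicity.

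For the upper bound, let $f_g$ be the fraction of the survivors in row $g$ that also survive a fresh example. The conditional law of that example has density $\prod_gf_g/(1-\rho)$ with respect to $D_0$. Under $D_0$, this density has second moment $\prod_g(1+\rho'/\nu_g)$, where $\rho'=\rho/(1-\rho)\le4/(3G)$. Its relative entropy is therefore at most $\rho'\sum_g1/\nu_g$. The chain rule and Pinsker's inequality give
$$E[\mu^2\mid S]\le2\rho'\sum_g1/\nu_g .$$
Jensen's inequality gives the upper bound.

For the lower bound, let $\bar\nu$ be the mean count, and predict the sign of the sum of the surviving entries of $x$. This sum, multiplied by $y$, is $B+\Xi$. Here $B\sim\mathrm{Bin}(G,\rho')$ comes from the entries $(g,j_g)$. The variable $\Xi$ comes from the other survivors. It is independent of $B$ and symmetric, with $E\Xi^2\le2\bar\nu$.

Since $\rho\le1/4$, the characteristic function of $\Xi$ is nonnegative, so its most likely value is 0. Chebyshev's inequality puts mass at least $3/4$ on at most $7\sqrt{\bar\nu}$ integers. Also $\Pr(B\ge1)>1/2$. By the symmetry of $\Xi$,
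$$E\big[|\mu|\mid S\big]\ge E\,\mathrm{sign}(B+\Xi)\ge\Pr(B\ge1)\Pr(\Xi=0)\ge\frac1{20\sqrt{\bar\nu}}.$$
Jensen's inequality gives the lower bound. □

Let $A$ be the Bayes learner for $P_1$ on $n$ examples. Let $\Phi_n$ and $\Phi_N$ be the advantages after $n$ and $N$ examples. Every certified learner satisfies
$$\max\{U,e(c)\}\ge r_0-1_{\mathcal E}\,\big(r_0-e(c)\big).$$
Averaging over $j$ gives
$$\sup_D\big(\bar R-R(A)\big)\ge E_1\Phi_n-E_1[1_{\mathcal E}\Phi_N].\tag{12}$$
It remains to choose $G$ and $W$.

**Small $\delta$.** Take $G=4m$ and $W=16m/L$. By (10) and (11), $P_1(\mathcal E)\le\delta^{1/3}$. After $n$ examples, $E_1\nu_g\le W+1$. Lemma 6 and Jensen's inequality give $E_1\Phi_n\ge W^{-q/2}/3200$.

After $N$ examples, the binomial formula gives
$$E_1\nu_g^{-2}\le E_1\frac2{\nu_g(\nu_g+1)}\le\frac2{(M\pi)^2}\le\frac4{W^2}.$$
By Lemma 6 and Cauchy–Schwarz, $E_1[1_{\mathcal E}\Phi_N]\le4\delta^{1/6}W^{-q/2}$. Thus (12) is $\Omega((L/m)^{q/2})$ whenever $\delta$ is at most a suitable absolute constant $\delta_0$.

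**The range $\delta_0<\delta\le1/e$.** Here $L$ is bounded, so it suffices to prove a lower bound of order $m^{-q/2}$. Take $G=1000m$ and $w=C_1G$, where $C_1$ is a large absolute integer. Write $\Phi(u)$ for the value of $\Phi$ when all counts equal $u$.

By Lemma 6, $\Phi(w)/\Phi(2w)\le6400<1.1^{100}$. Divide $[w,2w]$ into 100 equal intervals. One of them, $[w_1,w_2]$, satisfies $\Phi(w_1)\le1.1\,\Phi(w_2)$. Let $W$ be its midpoint.

After either $n$ or $N$ examples, each count has mean within $w/400$ of $W$. By Chernoff's bound, all counts at both times lie in $[w_1,w_2]$, except with probability $4Ge^{-\Omega(w)}$. Since $\Phi(w_2)\ge1/(3200w)$, this probability is at most $0.01\,\Phi(w_2)$ for large $C_1$. For large $C_1$, (10) and (11) also give $P_1(\mathcal E)\le2/3$.

By monotonicity and $\Phi\le1$, the right side of (12) is at least
$$\big(0.99-\tfrac23\cdot1.1-0.01\big)\,\Phi(w_2)=\Omega\big(m^{-q/2}\big).$$
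Taking the larger of this bound and the one in Section 6.2 completes the proof of Theorem 2. □

## 7. Discussion

The trade-off observed by Kääriäinen and Langford (2005) is inherent for 0/1 loss, in the worst case and with labeled data alone. For curved losses it is much weaker. A learner that is hard to certify can be improved by averaging, and the improvement pays for the wider bound.

The theorems give the following picture:

1. **0/1 loss, labeled data only.** No bound valid for all distributions improves on the test set's worst-case guarantee by more than a constant factor. This includes cross-validation, bagging, progressive validation and PAC-Bayesian bounds.
2. **Curved loss, fixed sample size.** About $\sqrt{nL}$ extra examples give certified error within $O(\sqrt{L/n})$ of any given learner. For squared loss, this number is optimal.
3. **Curved loss, on average over sample sizes.** The same rate holds against a learner trained on all the data.

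Three limitations remain. First, the construction sums over rearrangements of the sample and its constants are large, so it establishes what is statistically possible without giving a practical method. Second, validity holds with probability $1-\delta$, but the comparison with the original learner is in expectation, and the bound applies to the new predictor. Third, the distributions in Section 6.3 have different input marginals. That argument therefore does not limit semi-supervised bounds given a large unlabeled sample.

## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS*.

Axelrod, B., Garg, S., Sharan, V., & Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Blum, A., Kalai, A., & Langford, J. (1999). Beating the hold-out: Bounds for k-fold and progressive cross-validation. *COLT*.

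Bousquet, O., Klochkov, Y., & Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.

Breiman, L. (1996). Bagging predictors. *Machine Learning*, *24*, 123–140.

Bühlmann, P., & Yu, B. (2002). Analyzing bagging. *Annals of Statistics*, *30*.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*.

Devroye, L., & Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, *25*.

Gastpar, M., Nachum, I., Shafer, J., & Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. *ICLR*. arXiv:2309.13658.

Kääriäinen, M., & Langford, J. (2005). A comparison of tight generalization error bounds. *ICML*.

Kale, S., Kumar, R., & Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *Innovations in Computer Science*.

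Luo, Y., & Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Nachum, I., Urbanke, R., & Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Paccagnan, D., Campi, M. C., & Garatti, S. (2023). The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance. *NeurIPS*.

Pérez-Ortiz, M., Rivasplata, O., Shawe-Taylor, J., & Szepesvári, C. (2021). Tighter risk certificates for neural networks. *Journal of Machine Learning Research*, *22*.

Soloff, J. A., Barber, R. F., & Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, *25*.

Vovk, V., Gammerman, A., & Shafer, G. (2005). *Algorithmic learning in a random world*. Springer.

Waudby-Smith, I., & Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, *86*.
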